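# Mean-variance portfolio selection without normality: the failure of sample moments and a cross-fitted double regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the expected out-of-sample Sharpe ratio that can be guaranteed in a large market when normality is replaced by a bound on kurtosis. Returns are i.i.d., $N/T\to c$, every portfolio has kurtosis about zero at most $K\ge3$, and the squared maximum Sharpe ratio lies in $[\theta,2\theta]$. The conditioning of the second moment matrix is bounded by a constant, which is sent to infinity after $T$.

If $K>3$ and $\theta$ is below an explicit threshold, no function of the sample mean and covariance matrix guarantees a positive Sharpe ratio. If $Kc<3$, a ridge step followed by a cross-fitted Landweber-Fridman iteration does. Its guarantee is $(1+O(\sqrt\theta))\,\theta/\sqrt{\theta+c/(1-Kc/3)}$. This is minimax, including the constant, as $\theta\to0$. When $K=3$ the rule is minimax for every $\theta$. If $Kc\ge3$ and $(K/3-1)\theta<1$, no rule of any kind has a positive guarantee.

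**Keywords:** Portfolio selection, Sharpe ratio, kurtosis, double regularization, minimax.

**JEL Classification:** C13, C58, G11

## 1 Introduction

The portfolio of Markowitz (1952) depends on the distribution of returns only through its mean and covariance matrix. Most estimators of it are therefore functions of the sample mean and the sample covariance matrix. Under normality nothing is lost, since these statistics are sufficient.

When the number of assets $N$ is comparable to the sample size $T$, the plug-in portfolio performs poorly (Kan and Zhou (2007), Bai, Liu, and Wong (2009)). Remedies include nonlinear shrinkage (Ledoit and Wolf (2017)), the Lasso (Ao, Li, and Zheng (2019)), and the ridge, spectral cut-off and Landweber-Fridman schemes (Carrasco, Koné, and Noumon (2019)). Koné (2021) applies the last three twice, in order to dispense with normality. His paper raises two questions. Do such rules still work without normality? What is the best that any rule can then achieve?

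Existing answers concern particular models or particular rules. El Karoui (2010) and Kan and Lassance (2025) study sample portfolios under elliptical returns. Lu, Yang, and Zhang (2024) obtain high-dimensional limits for the Sharpe ratio of an estimated portfolio, and Pav (2014) gives an upper bound on expected portfolio quality. Hong, Li, and Pan (2026) estimate the maximum Sharpe ratio, which is a different task from attaining it.

We answer both questions over all distributions with kurtosis at most $K$, under Assumptions A and B below. The guarantees are asymptotic, with $N/T\to c$ and an arbitrarily large fixed bound on the conditioning of the market. The squared maximum Sharpe ratio lies between $\theta$ and $2\theta$.

First, the two sample moments can lose all the usable information. Suppose that $K>3$ and

$$\sqrt\theta<\min\{c,1/2\}\,\min\{1,\sqrt{K/3-1}\}.\tag{1}$$

Then no rule based on them guarantees a positive Sharpe ratio (Proposition 1). The markets that show this are mixtures of two normal distributions.

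Second, the information is still in the sample when $Kc<3$. We construct a polynomial-time rule with a positive guarantee, and show that as $\theta\to0$ both this guarantee and the best possible one are

$$(1+O(\sqrt\theta))\,\frac{\theta}{\sqrt{\theta+c/(1-Kc/3)}}\tag{2}$$

(Propositions 3 and 4). The effective sample size, which is $T-N$ under normality, becomes $T-KN/3$. When $Kc\ge3$ and $(K/3-1)\theta<1$, the best guarantee is zero. We know of no earlier separation between rules based on sample moments and general rules, and of no earlier sharp minimax Sharpe ratio over a kurtosis class with $N$ proportional to $T$.

Several ingredients are borrowed. The bias behind Proposition 1 is akin to the own-observation bias with many instruments or covariates (Angrist, Imbens, and Krueger (1999), Cattaneo, Jansson, and Ma (2019)). Products over distinct observations are used to estimate scalar functionals by Robins et al. (2008) and Kong and Valiant (2018); see also Chen, Liu, and Mukherjee (2024). These are the closest works in method. Averaging of iterates is due to Polyak and Juditsky (1992), and Bach and Moulines (2013) expand such iterates in the noise. Proposition 2 uses the small-ball method of Koltchinskii and Mendelson (2015). The prior in Proposition 4 adapts the triangular argument of James and Stein (1961).

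Section 2 describes the economy and gives the negative result. Sections 3 and 4 construct the two levels of regularization and establish efficiency. Section 5 gives an illustration and Section 6 concludes. The proofs are in Section 7.

## 2 The economy and the usual estimation methods

### 2.1 The economy

The excess returns $r_1,\dots,r_T\in\mathbb R^N$ are i.i.d. with law $P$, mean $\mu$ and nonsingular covariance matrix $\Sigma$. Put

$$\Omega=E(r_tr_t'),\qquad \beta=\Omega^{-1}\mu,\qquad \theta_P=\mu'\Sigma^{-1}\mu .$$

The Sharpe ratio of a portfolio $\omega$ is $SR(\omega)=\omega'\mu/\sqrt{\omega'\Sigma\omega}$, with $SR(0)=0$. Its maximum is $\sqrt{\theta_P}$. It is attained at $\beta$, the coefficient in the regression of 1 on returns (Britten-Jones (1999)). Throughout, $N/T\to c\in(0,\infty)$.

**Assumption A:** $\operatorname{tr}\Omega\le N$ and $\Omega\succeq\chi^{-1}I$, for a constant $\chi\ge1$.

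The first part is the trace condition of Koné (2021), in suitable units. Pervasive factors, with eigenvalues of order $N$, are allowed.

**Assumption B:** $E(\omega'r_t)^4\le K\,(\omega'\Omega\omega)^2$ for every $\omega$, for a constant $K\ge3$.

Normal returns satisfy Assumption B with $K=3$, whatever their mean. We write $\kappa=K/3$. No symmetry, ellipticity or independence of components is assumed.

Fix $\theta>0$. Let $\mathcal P_\chi$ be the set of laws that satisfy Assumptions A and B and have $\theta\le\theta_P\le2\theta$. The upper limit serves only to keep Sharpe ratios bounded. A *rule* $\hat\omega$ is a sequence, indexed by $T$, of possibly randomized functions of the sample. We define its guarantee and the minimax value by

$$G_\chi(\hat\omega)=\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_\chi}E_P\,SR(\hat\omega),\qquad V=\lim_{\chi\to\infty}\ \sup_{\hat\omega}G_\chi(\hat\omega).$$

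The limit exists by monotonicity, and $V\ge0$. The rules in the supremum may depend on $\theta$, $K$ and $\chi$.

### 2.2 Rules based on the sample moments

We call $\hat\omega$ a *moment rule* if it selects one of $e^{o(T)}$ candidate portfolios, each of which is a function of the sample mean $\hat\mu$ and the sample covariance matrix $\hat\Sigma$. The selection may use the whole sample in any way.

This class contains the plug-in rule and the double regularized portfolios of Koné (2021), with their generalized cross-validation. It also contains ridge, spectral cut-off, Landweber-Fridman and Lasso portfolios tuned by any method on a grid of polynomial size.

**Proposition 1** *Suppose that $K>3$ and that (1) holds. There is a constant $C=C(c,K,\theta)$ such that every moment rule satisfies*

$$G_\chi(\hat\omega)\le C\chi^{-1/4}\qquad\text{for all }\chi\ge1 .$$

The mechanism is as follows. In-sample hedging fits turbulent dates more closely than calm ones. The mean that remains after hedging is therefore weighted towards calm dates. If the premium is earned on turbulent dates, this weighted mean can vanish, and $(\hat\mu,\hat\Sigma)$ does not record which dates were turbulent.

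## 3 First level of regularization

Our rule uses a ridge parameter $\alpha$, a preliminary sample size $T_0$ and a number of iterations $k$. We require

$$\alpha\to\infty,\quad \frac{T_0}{T}\to0,\quad \frac{\alpha^2T_0}{T}\to\infty,\quad \frac{k}{\alpha^4}\to\infty,\quad k\log k=o(\log T).\tag{3}$$

One choice is $\alpha=(\log T)^{1/6}$, $T_0=\lceil T/\alpha\rceil$ and $k=\lceil\alpha^5\rceil$. It requires no knowledge of $\theta$, $K$ or $\chi$.

Let $\hat\Omega_0$ be the average of $r_tr_t'$ over the first $T_0$ dates, and put

$$H=\alpha^{-1}(\hat\Omega_0+\alpha I)^{-1}.$$

**Proposition 2** *Under (3), there is a sequence $\epsilon_T\to0$ such that, with probability tending to one uniformly over $\mathcal P_\chi$,*

$$H^{-1}\succeq\Omega\qquad\text{and}\qquad\beta'H^{-1}\beta\le\epsilon_T\sqrt k .\tag{4}$$

The matrix $H$ serves as a step size. The first inequality makes the population iteration stable in the presence of factors. The second ensures that $k$ steps are enough.

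## 4 Second level of regularization

### 4.1 Estimation and asymptotic properties

Let $n=T-T_0$. Draw at random $k$ disjoint blocks of $\lfloor n/k\rfloor$ dates from the last $n$ dates. Let $\hat\mu_l$ and $\hat\Omega_l$ be the averages of $r_t$ and $r_tr_t'$ over block $l$. Run the Landweber-Fridman iteration with a new block at each step:

$$b_0=0,\qquad b_l=b_{l-1}+H(\hat\mu_l-\hat\Omega_lb_{l-1}),\qquad \bar b=\frac1{k+1}\sum_{l=0}^kb_l .\tag{5}$$

The portfolio $\hat\omega^*$ is the average of $\bar b$ over $T$ independent draws of the blocks.

No date is used twice within a run, which removes the bias described in Section 2.2. A single run can have a very large variance. Averaging over the draws reduces it to the level of the full sample.

For $\kappa c<1$, define

$$S(\tau)=\frac{\theta}{\sqrt{\theta+\tau(1+\theta)\,c/(1-\kappa c)}},$$

$$\tau_+=1+\sqrt{\kappa-1}\,\big(2\sqrt\theta+\sqrt K\,\theta\big),\qquad \tau_-=1-(\kappa-1)\theta .$$

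**Proposition 3** *If $\kappa c<1$ and (3) holds, then $G_\chi(\hat\omega^*)\ge S(\tau_+)$ for every $\theta>0$ and every $\chi\ge1$.*

This bound is positive and does not depend on $\chi$, in contrast with Proposition 1.

A risk constraint $\sigma$ can be met at no asymptotic cost. Hold out $\lceil\sqrt T\rceil$ dates and scale $\hat\omega^*$ to have sample variance $\sigma^2$ on them. Since $\Omega\preceq(1+2\theta)\Sigma$, Assumption B and Chebyshev's inequality show that the true variance of any nonzero portfolio scaled in this way tends to $\sigma^2$ in probability.

### 4.2 Efficiency

**Proposition 4** *Suppose that $(\kappa-1)\theta<1$. If $\kappa c\ge1$, then $V=0$. If $\kappa c<1$, then*

$$S(\tau_+)\le V\le S(\tau_-).$$

Since $\tau_\pm=1+O(\sqrt\theta)$, formula (2) follows, with an implied constant that depends only on $K$.

When $K=3$ the bounds coincide, and $V=\theta\sqrt{(1-c)/(\theta+c)}$ for every $\theta$ and every $c<1$. This is the known limit for the plug-in rule under normality (Ao, Li, and Zheng (2019)). The rule $\hat\omega^*$ thus gives up nothing asymptotically to the plug-in rule in normal markets.

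When $K>3$ and $\theta$ is fixed, the bounds differ, and we do not determine $V$ exactly.

## 5 Numerical illustration

Take $c=1/4$, as with 30 assets and 120 months, and a monthly maximum Sharpe ratio $\sqrt\theta=0.2$. For $K=3$ the minimax value is $0.064$. For $K=6$ it lies between $0.044$ and $0.055$. Condition (1) then holds, so the guarantee of every moment rule vanishes as $\chi$ grows.

These numbers are evaluations of the limiting formulas. The sequences in (3) grow slowly, and we make no claim about performance at a given sample size.

## 6 Conclusion

The mean and the covariance matrix define the Markowitz portfolio, but their sample counterparts need not suffice to learn it. Under (1), rules based on them have no positive guarantee that is uniform in the conditioning of the market. A cross-fitted double regularization has one whenever $Kc<3$, and it is minimax for small per-period Sharpe ratios. The exact value at fixed $\theta$ and $K>3$ remains open, as do the cases of serial dependence and of conditioning that worsens with $T$.

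## 7 Proofs

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and "w.h.p." for "with probability tending to one". Constants $C$ depend only on $c$, $K$ and $\theta$. Notation introduced within a proof is local to it.

We use two standard facts.

- **(F1)** For $d\le n$, the singular values of an $n\times d$ standard normal matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).
- **(F2)** Let $W_0$ be a $d\times d$ standard Wishart matrix with $n-1\ge d$ degrees of freedom. For fixed $w\ne0$, $|w|^2/w'W_0^{-1}w$ is chi-squared with $n-d$ degrees of freedom (Muirhead (1982)). Applying this to the diagonal entries gives $\operatorname{tr}W_0^{-1}\to_p x/(1-x)$ when $d/n\to x<1$.

### 7.1 Proof of Proposition 1

**Step 1: the markets.** By (1), we can choose $0<a<1$ and $0<c_0<\min\{c,1/2\}$ with $a^2\le\kappa-1$ and $\sqrt\theta<ac_0$. Let $v$ be a uniform random sign. Let $\zeta>0$ solve $E[1/(1+\zeta(1+av))]=1-c_0$, and put $g=(1+\zeta)/(a\zeta)$. Then

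$$\frac1{1+\zeta(1+av)}=(1-c_0)(1-v/g)\qquad\text{for }v=\pm1.\tag{6}$$

Jensen's inequality gives $\zeta/(1+\zeta)\ge c_0$, so $1<g\le1/(ac_0)$. Put

$$h^2=\frac\theta{1-\theta},\qquad \sigma_0^2=1-h^2(g^2-1)=\frac{1-\theta g^2}{1-\theta}\in(0,1).$$

Let $N_0=\lfloor c_0T\rfloor$, $N_1=N-N_0$ and $s\ge1$. Draw $u$ uniformly on the unit sphere of $\mathbb R^{N_1}$. Independently, draw an $N_0\times N_1$ matrix $B$ with i.i.d. $\mathcal N(0,s^2/N)$ entries. Given $(u,B)$, the return vector is $(x_t,y_t)/\sqrt{32s^2}$, where

$$x_t=\sqrt{1+av_t}\,z_t,\qquad y_t=B'x_t+f_tu+e_t,\qquad f_t=h(1+gv_t).$$

Here the signs $v_t$, the vectors $z_t\sim\mathcal N(0,I)$ and the vectors $e_t\sim\mathcal N(0,I-(1-\sigma_0^2)uu')$ are all independent.

The vector $\tilde y_t=y_t-B'x_t$ is uncorrelated with $x_t$. It has mean $hu$ and covariance $I+h^2uu'$. Hence $\theta_P=h^2/(1+h^2)=\theta$. A portfolio with weights $q$ on the $y$ assets satisfies

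$$|SR|\le h\,|u'q|/|q|,\tag{7}$$

with $SR=0$ if $q=0$.

Given $v_t$, the payoff $p'x_t+q'\tilde y_t$ is normal with second moment $m_0+m_1v_t$, where

$$m_0=|p|^2+|q|^2+2h^2(u'q)^2,\qquad m_1=a|p|^2+2gh^2(u'q)^2 .$$

Since $2gh^2/(1+2h^2)=2g\theta/(1+\theta)\le2ac_0\le a$, we have $m_1\le am_0$. The fourth moment is thus at most $3(m_0^2+m_1^2)\le Km_0^2$, which is Assumption B. By (F1), $\|B\|\le3s$ w.h.p. On that event $(512s^4)^{-1}I\preceq\Omega\preceq I$, so $P\in\mathcal P_\chi$ with $\chi=512s^4$.

**Step 2: hedging removes the mean.** Let $X$ and $Y$ be the matrices with rows $x_t'$ and $y_t'$. Put $M=I-X(X'X)^{-1}X'$, and let $X_{-t}$ be $X$ without row $t$. Then

$$M_{tt}=\big(1+x_t'(X_{-t}'X_{-t})^{-1}x_t\big)^{-1}.$$

By (F1), $X_{-t}'X_{-t}\succeq (T/C)I$ w.h.p. The variance formula for normal quadratic forms and the rank-one update formula then give

$$x_t'(X_{-t}'X_{-t})^{-1}x_t=(1+av_t)\operatorname{tr}(X'X)^{-1}+o_p(1).$$

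The $M_{tt}$ are bounded and exchangeable, so the resulting approximation of $M_{tt}$ can be averaged over $t$. Since $\sum_tM_{tt}=T-N_0$, it follows that $\operatorname{tr}(X'X)^{-1}\to_p\zeta$.

Changing the signs of the rows of $X$ preserves the law of $(v,X)$ and conjugates $M$ by those signs. If $\phi_t=\phi(v_t)$ and $\psi_t=\psi(v_t)$, the off-diagonal part of $\phi'M\psi$ therefore has mean zero and variance $O(\|M\|_F^2)=O(T)$. By (6),

$$\phi'M\psi/T\to_p(1-c_0)\,E[(1-v/g)\phi(v)\psi(v)].$$

In particular,

$$\frac{1'M1}T\to_p1-c_0,\qquad \frac{1'Mf}T\to_p0,\qquad \frac{f'Mf}T\to_p(1-c_0)(1-\sigma_0^2).\tag{8}$$

**Step 3: a likelihood ratio.** Split $\mathbb R^T$ into the column space of $X$, the line spanned by $M1$, and their orthogonal complement, which has dimension $n_3=T-N_0-1$. Write $Y_{(i)}$ and $f_{(i)}$, $i=1,2,3$, for the coordinates of $Y$ and $f$ in orthonormal bases of these spaces. The pair $(\hat\mu,\hat\Sigma)$ is a function of

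$$D=(X,\;Y_{(1)},\;Y_{(2)},\;Y_{(3)}'Y_{(3)}).$$

Let $\mathbb P$ be the law of $(u,v,D)$, with $B$ integrated out. Let $\mathbb Q$ be its law when $f$ is replaced by 0 and $\sigma_0$ by 1. Under $\mathbb Q$, $u$ is independent of $D$.

Condition on $(u,v,X)$. Under both models, $Y(I-uu')$ and the three vectors $Y_{(i)}u$ are independent, and $Y(I-uu')$ has the same law. By rotation invariance, the law of $Y_{(3)}'Y_{(3)}$ given $Y_{(3)}u$ depends only on $R=|Y_{(3)}u|^2$. Thus $d\mathbb P/d\mathbb Q$ is the product of the likelihood ratios of $Y_{(1)}u$, $Y_{(2)}u$ and $R$. We bound their logarithms under $\mathbb P$.

The first compares $\mathcal N(f_{(1)},\Lambda+\sigma_0^2I)$ with $\mathcal N(0,\Lambda+I)$, where $\Lambda$ has the eigenvalues of $s^2X'X/N$. W.h.p. $\Lambda\succeq(s^2/C)I$. With $z$ standard normal, the logarithm is at most

$$\tfrac12\operatorname{tr}\Lambda^{-1}+\tfrac12f_{(1)}'\Lambda^{-1}f_{(1)}+f_{(1)}'(\Lambda+I)^{-1}(\Lambda+\sigma_0^2I)^{1/2}z\le CT/s^2+O_p(\sqrt T).$$

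The second is at most $-\log\sigma_0+\frac12(Y_{(2)}u)^2$. This is $o_p(T)$, because $f_{(2)}^2=(1'Mf)^2/1'M1=o_p(T)$ by (8).

For the third, (8) gives $|f_{(3)}|^2/n_3\to_p1-\sigma_0^2$, so $R/n_3\to_p1$. The density of $R$ under $\mathbb P$ is at most $1/(2\sigma_0^2)$, since $R/\sigma_0^2$ has an independent chi-squared summand with two degrees of freedom. By Stirling's formula, the chi-squared density with $n_3$ degrees of freedom equals $e^{-o_p(T)}$ at $R$. So the third logarithm is at most $o_p(T)$.

Altogether, $d\mathbb P/d\mathbb Q\le e^{CT/s^2}$ w.h.p. under $\mathbb P$.

**Step 4: conclusion.** Let $\mathcal E$ be the event that some candidate of the moment rule has $|u'q|>\epsilon|q|$. The bound on spherical caps and a union bound give $\mathbb Q(\mathcal E)\le e^{o(T)}e^{-N_1\epsilon^2/2}$. Hence

$$\mathbb P(\mathcal E)\le o(1)+\exp\{CT/s^2+o(T)-N_1\epsilon^2/2\}.$$

Since $N_1/T\to c-c_0>0$, this tends to zero when $\epsilon$ is a large constant multiple of $1/s$. By (7), the prior average of $E_PSR(\hat\omega)$ is at most $C/s+o(1)$. The prior gives $\mathcal P_\chi$ probability tending to one, so $G_\chi(\hat\omega)\le C/s$. This proves the claim for $\chi\ge512$. For smaller $\chi$ it follows from $|SR|\le\sqrt{2\theta}$. ∎

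### 7.2 Proof of Proposition 2

Let

$$Z=\sup_{|w|\le1/\alpha}\Big(E|w'r_t|-\frac1{T_0}\sum_{t\le T_0}|w'r_t|\Big)\ge0 .$$

Symmetrization and the contraction inequality give $EZ\le2\alpha^{-1}\sqrt{\operatorname{tr}\Omega/T_0}\to0$. So $Z\le1/(2\sqrt K)$ w.h.p.

On this event, take any $w$ with $w'\Omega w=1$. If $|w|>1/\alpha$, then $w'H^{-1}w\ge\alpha^2|w|^2>1$. Otherwise, Hölder's inequality and Assumption B give $E|w'r_t|\ge K^{-1/2}$. Then $w'\hat\Omega_0w\ge1/(4K)$, and $w'H^{-1}w\ge1$ as soon as $\alpha\ge4K$.

Finally, $\beta'\Omega\beta\le1$ and $|\beta|^2\le\chi$, so $E\beta'H^{-1}\beta\le\alpha(1+\alpha\chi)$. Markov's inequality gives the second claim with $\epsilon_T=(\alpha^2/\sqrt k)^{1/2}$. ∎

### 7.3 Proof of Proposition 3

We condition on the first $T_0$ dates and assume (4). All error terms are uniform over such samples and over $\mathcal P_\chi$. Put

$$x_t=\Omega^{-1/2}r_t,\quad m=Ex_t,\quad \rho=|m|^2=\frac{\theta_P}{1+\theta_P},\quad \Delta_t=x_tx_t'-I,\quad B=\Omega^{1/2}H\Omega^{1/2}.$$

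Then $0\prec B\preceq I$ and $m'B^{-1}m\le\epsilon_T\sqrt k$. Assumption B gives $E|w'x|^4\le K|w|^4$ for real $w$, and hence also for complex $w$.

**Step 1: quadratic forms.** Let $A$ be real and positive semidefinite. Averaging Assumption B over $w\sim\mathcal N(0,A)$ gives $E(x'Ax)^2\le\kappa[(\operatorname{tr}A)^2+2\|A\|_F^2]$. Therefore

$$E(x'Ax)^2\le\kappa(N+2)\|A\|_F^2,\qquad \operatorname{Var}(x'Ax)\le[(\kappa-1)N+2\kappa]\,\|A\|_F^2 .$$

For Hermitian $A\succeq0$, put $L(A)=E[(x'Ax)xx']=L(\operatorname{Re}A)$. The Cauchy-Schwarz inequality, applied to $\|L(A)\|_F^2=E[(x'Ax)(x'L(A)x)]$, yields

$$\|L(A)\|_F\le\kappa(N+2)\|A\|_F.\tag{9}$$

For a complex variable $\varepsilon\in L^4$, put $M=E[|\varepsilon|^2xx']$. Then $\|M\|_F^2=E|\varepsilon|^2\operatorname{tr}M+\operatorname{Cov}(|\varepsilon|^2,x'Mx)$. Hence

$$\|M\|_F\le\sqrt N\,\Psi(\varepsilon),\qquad \Psi(\varepsilon)=E|\varepsilon|^2+\operatorname{sd}(|\varepsilon|^2)\sqrt{\kappa-1+2\kappa/N}.\tag{10}$$

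**Step 2: the random blocks.** Put $\hat v=\Omega^{1/2}\hat\omega^*$, and let $\tilde v$ be its expectation given the sample.

For one draw of the blocks, $v_l=\Omega^{1/2}b_l$ has conditional mean $(I-B)v_{l-1}+Bm$ given the earlier blocks. For fixed $v$ we have $E[|x|^2(1-x'v)^2]\le CN(1+|v|^2)$. Since a block has $\lfloor n/k\rfloor$ dates,

$$1+E|v_l|^2\le Ck\,(1+E|v_{l-1}|^2).$$

It follows from (3) that $E|\hat v-\tilde v|^2\le(Ck)^k/T\to0$.

The iterates are affine in the moments of each block. So $\tilde v$ is the average, over all sequences of $k$ distinct dates, of $(k+1)^{-1}\sum_{l=0}^kv_l$, where now

$$v_l=(I-B)v_{l-1}+Bm+B(x_l-m-\Delta_lv_{l-1})\tag{11}$$

and $x_l$ is the observation at the $l$th date of the sequence.

**Step 3: an integral formula.** Let $\bar v_l=(I-(I-B)^l)m$. Let $U$ denote the average of a kernel over all ordered tuples of distinct dates among the last $n$. Iterating (11) and averaging shows that the average of $v_l$ is $\bar v_l+\sum_{j=1}^lUh_{j,l}$, where

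$$h_{j,l}=(-1)^{j-1}\sum_{i_0+\dots+i_j=l-j}(I-B)^{i_j}B\Delta_j\cdots(I-B)^{i_2}B\Delta_2\,(I-B)^{i_1}B\,(x_1-m-\Delta_1\bar v_{i_0}).$$

Define

$$F=F(z)=zB\,(I-z(I-B))^{-1},\qquad \varepsilon_z(x)=1-x'Fm,$$

$$\varphi_j(z)=(-1)^{j-1}F\Delta_j\cdots F\Delta_2\,F\,\big(x_1\varepsilon_z(x_1)-E[x\varepsilon_z(x)]\big).$$

These are analytic in a neighbourhood of the closed unit disc. Summing geometric series gives, for $|z|<1$,

$$\sum_l\bar v_lz^l=\frac{Fm}{1-z},\qquad \sum_lh_{j,l}z^l=\frac{\varphi_j(z)}{1-z}.$$

Thus $\bar v_l$ and $h_{j,l}$ are partial sums of the Taylor coefficients of $Fm$ and $\varphi_j$. Their averages over $0\le l\le k$ are Fejér means.

Let $\nu$ be the Fejér probability measure on the unit circle, for which $\int z^i\,d\nu=(1-|i|/(k+1))_+$. Then

$$\tilde v=\int Fm\,d\nu+\int\sum_{j=1}^kU\varphi_j(z)\,d\nu.\tag{12}$$

For $|z|=1$ and $0<b\le1$ we have $|1-z(1-b)|\ge b$, so $\|F\|\le1$. Also $I-F=(1-z)(I-z(I-B))^{-1}$. On an eigenvector of $B$ with eigenvalue $b$, its modulus is at most $\min\{2,|1-z|/b\}$. Since $\int|1-z|^2d\nu=2/(k+1)$,

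$$\int|(I-F)m|^2d\nu\le2\,m'B^{-1}m\int|1-z|\,d\nu\le3\epsilon_T.\tag{13}$$

**Step 4: the main variance terms.** Fix $z$ on the unit circle. Each $\varphi_j$ has mean zero in each of its arguments. The $U\varphi_j$ are therefore centered and mutually uncorrelated, and

$$E|U\varphi_j|^2=\frac1{(n)_j}\sum_\pi E\langle\varphi_j,\varphi_j^\pi\rangle .\tag{14}$$

Here $(n)_j=n(n-1)\cdots(n-j+1)$, the sum is over permutations of $\{1,\dots,j\}$, and $\varphi_j^\pi$ is the kernel with permuted arguments.

Let $A_j=E\varphi_j\varphi_j^*$. Since $E[\Delta A\Delta]=L(A)-A$, we have

$$A_1\preceq F\,E[|\varepsilon_z|^2xx']\,F^*,\qquad A_j\preceq FL(A_{j-1})F^* .$$

The Frobenius norm is monotone on positive semidefinite matrices. By (9) and (10),

$$\|A_j\|_F\le\sqrt N\,\Psi(\varepsilon_z)\,[\kappa(N+2)]^{j-1},\qquad E|\varphi_j|^2\le N\,\Psi(\varepsilon_z)\,[\kappa(N+2)]^{j-1}.\tag{15}$$

Note that $\|\varepsilon_z\|_{L^4}\le1+K^{1/4}$, so $\Psi(\varepsilon_z)\le C$.

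**Step 5: the other permutations.** We claim that, when $\pi$ is not the identity,

$$|E\langle\varphi_j,\varphi_j^\pi\rangle|\le C^jN^{j-1/2}.\tag{16}$$

Expand the $j$ centered factors of $\varphi_j$. Up to sign, the term with no centering part is

$$\psi_j=Fx_j\,(x_j'Fx_{j-1})\cdots(x_2'Fx_1)\,\varepsilon_z(x_1).$$

Each of the other $2^j-1$ terms is either a bounded constant or a chain of the same type in fewer variables. Such a chain has matrices of norm at most one and a last scalar factor that is bounded in $L^4$. By the argument for (15), these terms have second moment at most $C^jN^{j-1}$, and $E|\psi_j|^2\le C^jN^j$. It is therefore enough to prove (16) for $\psi_j$.

The product $\langle\psi_j,\psi_j^\pi\rangle$ consists of two factors $\varepsilon_z$ or $\bar\varepsilon_z$, and $2j-1$ *edges* $x_a'Gx_b$ with $\|G\|\le1$. The edges are those of the path $1,\dots,j$, those of the path $\pi(1),\dots,\pi(j)$, and one joining $j$ to $\pi(j)$. Each $x_a$ occurs exactly four times.

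Integrate the variables one at a time, using Hölder's inequality with four factors. An edge with $a\ne b$ has $L^4$ norm in $x_a$ at most $K^{1/4}|x_b|$. The factor $|x_b|$ then takes its place, and has $L^4$ norm at most $C\sqrt N$. So such an edge contributes $C\sqrt N$. A loop is at most $|x_a|^2$ and contributes $CN$.

If $\pi(j)\ne j$, there is no loop, and (16) follows.

If $\pi(j)=j$, there are $2j-2$ ordinary edges and one loop, so we must save a factor $\sqrt N$. A path is determined by its edges and one endpoint. As $\pi$ is not the identity, some pair $a\ne b$ is joined by exactly one edge. Integrate $x_a$ and $x_b$ first. With the other variables fixed, the integral is

$$E[(x_a'Gx_b)f(x_a)g(x_b)]=E[xf(x)]'\,G\,E[xg(x)],$$

where $f$ and $g$ collect the three other occurrences of $x_a$ and of $x_b$. By duality, $|E[xf(x)]|\le K^{1/4}\|f\|_{L^{4/3}}$. This last norm is at most the product of the three $L^4$ norms, and the same holds for $g$. The chosen edge thus contributes a constant, and the others contribute as before. This proves (16).

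**Step 6: conclusion.** By (16), the non-identity terms of (14) sum over $j\le k$ to at most $(Ck)^kN^{-1/2}=o(1)$. Since $\kappa(N+2)/(n-k)\to\kappa c<1$, (15) gives

$$E\Big|\sum_jU\varphi_j(z)\Big|^2\le\Psi(\varepsilon_z)\,\frac c{1-\kappa c}+o(1).\tag{17}$$

It also gives

$$E\Big|m'\sum_jU\varphi_j(z)\Big|^2\le\sum_j\frac{j!}{(n)_j}\|A_j\|_F=o(1).\tag{18}$$

We have $\|\varepsilon_z-\varepsilon_1\|_{L^4}\le K^{1/4}|(I-F)m|$, so (13) implies $\int\Psi(\varepsilon_z)\,d\nu=\Psi(\varepsilon_1)+o(1)$. For $\varepsilon_1=1-m'x$,

$$E\varepsilon_1^2=1-\rho,\qquad \operatorname{sd}(\varepsilon_1^2)\le2\sqrt{\rho(1-\rho)}+\sqrt K\rho .$$

Hence $\Psi(\varepsilon_1)\le\tau_+(\theta_P)/(1+\theta_P)+o(1)$, where $\tau_+(\theta_P)$ is $\tau_+$ evaluated at $\theta_P$.

Now combine (12), (13), (17), (18) and Step 2, using Jensen's inequality for $\nu$. The expected return $\mu'\hat\omega^*=m'\hat v$ differs from $\rho$ by $o(1)$ in $L^2$. The variance $Q=|\hat v|^2-(m'\hat v)^2$ of the portfolio satisfies

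$$EQ\le\bar Q+o(1),\qquad \bar Q=\rho(1-\rho)+\frac{\tau_+(\theta_P)}{1+\theta_P}\,\frac c{1-\kappa c}.$$

For small fixed $\eta>0$, the event $\mathcal A=\{m'\hat v\ge\rho-\eta\}$ has probability tending to one. Jensen's inequality gives $E[1_{\mathcal A}Q^{-1/2}]\ge\Pr(\mathcal A)^{3/2}(EQ)^{-1/2}$. Outside $\mathcal A$, and when (4) fails, $SR\ge-\sqrt{2\theta}$. Letting $\eta\to0$, we obtain

$$E\,SR(\hat\omega^*)\ge\rho/\sqrt{\bar Q}-o(1).$$

The quantity $\rho/\sqrt{\bar Q}$ is $S(\tau_+)$ with $\theta_P$ in place of $\theta$. It increases with $\theta_P$, because $1/\theta$ and $\tau_+(\theta)(1+\theta)/\theta^2$ are decreasing. Since $\theta_P\ge\theta$, the result follows. ∎

### 7.4 Proof of Proposition 4

The lower bound on $V$ is Proposition 3. For the upper bound we first construct a prior on normal markets.

**Lemma 1** *Let $N/n\to\gamma\in(0,1)$, $\vartheta>0$ and $\epsilon>0$. There are priors on normal laws in $\mathbb R^N$ with the following properties. W.h.p., the eigenvalues of the covariance matrix lie in a fixed compact subset of $(0,\infty)$. The squared maximum Sharpe ratio tends to $\vartheta$ in probability. Every rule based on $n$ observations satisfies, w.h.p. under the joint law of parameters and sample,*

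$$SR^2\le\frac{\vartheta^2(1-\gamma)}{\vartheta+\gamma}+\epsilon .$$

*Proof.* Put $\lambda=\vartheta(1-\gamma)/(\vartheta+\gamma)$, which is less than $1-\gamma$. On $[0,\gamma]$ define

$$t(x)=\frac{\lambda x}{1-\lambda-x},\qquad J(x)=\frac{1-x}{1+t(x)} .$$

Writing $\dot t$ for the derivative, direct calculation gives

$$t(\gamma)=\vartheta,\qquad (1-x)\,\frac{\dot tJ}{1+\dot tJ}=\lambda.\tag{19}$$

*The prior.* Fix an integer $L$ and $\eta>0$. Divide the assets into $L$ groups of sizes $N_l\sim N/L$. Put $x_l=(l-1)\gamma/L$ and $t_l=t(x_{l+1})-t(x_l)$. The returns of group $l$ are

$$y^l=\delta_l+B_l'y^{<l}+e^l,$$

where $y^{<l}$ collects the earlier groups and the $e^l$ are independent standard normal vectors. Under the prior all entries are independent. Those of $\delta_l$ are $\mathcal N(0,t_l/N_l)$, and those of $B_l$ are $\mathcal N(0,s_l^2/N)$ for constants $s_l$ chosen below.

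The squared maximum Sharpe ratio is $\sum_l|\delta_l|^2\to_p\vartheta$. By (F1), $\|B_l\|\le3s_l$ w.h.p. The map $y\mapsto\delta+e$ is block triangular with identity diagonal and $L$ blocks. It and its inverse therefore have bounded norm w.h.p., which gives the claim on eigenvalues.

*The regressors.* Let $Y$ be the $n$-row data matrix of $y^{<l}$, and let $\Sigma_{<l}$ be the covariance matrix of $y^{<l}$. For $l=1$, terms involving $Y$ are absent. There is a triangular matrix $A$ such that $W=YA$ has i.i.d. rows $\mathcal N(\delta_{<l},I)$, and $\|A\|\le1+3\sum_{i<l}s_i$ w.h.p.

Write $W'W=W_0+n\bar w\bar w'$, where $W_0$ is Wishart and independent of the row mean $\bar w$. By (F1), the smallest eigenvalue of $W_0/N$ is bounded away from zero w.h.p. We can thus choose $s_2,\dots,s_L$ successively so that, w.h.p.,

$$(N/s_l^2)\,I\preceq\eta\,Y'Y.\tag{20}$$

Since $|\bar w|^2\to_pt(x_l)+x_l$, (F2) gives

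$$\operatorname{tr}[\Sigma_{<l}(Y'Y)^{-1}]=\operatorname{tr}(W'W)^{-1}\to_p\frac{x_l}{1-x_l},\tag{21}$$

$$\frac{n-1'Y(Y'Y)^{-1}Y'1}{n}=\frac1{1+n\bar w'W_0^{-1}\bar w}\to_pJ(x_l).\tag{22}$$

*The posterior.* The likelihood is a product of normal regressions, one for each asset. Given the sample, the coefficients of different assets are therefore independent and normal. Let $\hat\delta_l$ and $\hat B_l$ be the posterior means. The columns of $B_l$ have a common posterior covariance $\Gamma_l$, and

$$\big(Y'Y+(N/s_l^2)I\big)^{-1}\preceq\Gamma_l\preceq(s_l^2/N)I.\tag{23}$$

The left side is their posterior covariance when $\delta_l$ is known. The right side is their prior covariance.

With $B_l$ integrated out, the information on an entry of $\delta_l$ is $I_l=1'(I+s_l^2YY'/N)^{-1}1$. By (20) and (22), $I_l/n\le J_l+o_p(1)$, where $J_l=J(x_l)+\eta$. Given $Y$, the entries of $\hat\delta_l$ are i.i.d. centered normal with variance $(t_l/N_l)^2I_l/(1+t_lI_l/N_l)$. Hence

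$$|\hat\delta_l|^2\le\frac{t_l^2J_l}{\gamma/L+t_lJ_l}+o_p(1).\tag{24}$$

*An arbitrary rule.* After rescaling, the payoff of any nonzero portfolio can be written as

$$\sum_la_l'(y^l-\hat B_l'y^{<l})=\sum_l\big[a_l'(\delta_l+e^l)+d_l'y^{<l}\big],\qquad d_l=(B_l-\hat B_l)a_l .$$

Here $\sum_l|a_l|^2=1$, and the $a_l$ depend only on the sample and the randomization. Given these and the parameters of the earlier groups, $d_l\sim\mathcal N(0,|a_l|^2\Gamma_l)$, and $a_l'(\delta_l-\hat\delta_l)$ is centered with variance $O(1/N)$. Since $\|\Gamma_l\|=O(1/N)$, the expected return of the portfolio is

$$\sum_la_l'\hat\delta_l+o_p(1).$$

Adding the $l$th summand increases the variance of the payoff by $|a_l|^2+d_l'\Sigma_{<l}d_l$, plus twice the covariance of $d_l'y^{<l}$ with the earlier summands. By induction, the sum of the earlier summands has variance $O_p(1)$. The covariance term is then conditionally centered normal with variance $O_p(1/N)$. Also $d_l'\Sigma_{<l}d_l=|a_l|^2\operatorname{tr}(\Sigma_{<l}\Gamma_l)+o_p(1)$. By (20), (21) and (23), the variance of the portfolio is at least

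$$\frac1{1+\eta}\sum_l\frac{|a_l|^2}{1-x_l}-o_p(1).$$

The Cauchy-Schwarz inequality and (24) now give

$$SR^2\le(1+\eta)\sum_l(1-x_l)\frac{t_l^2J_l}{\gamma/L+t_lJ_l}+o_p(1).$$

As $\eta\to0$ and then $L\to\infty$, the deterministic term tends to

$$\int_0^\gamma(1-x)\frac{\dot t^2J}{1+\dot tJ}\,dx=\lambda\vartheta,$$

by (19). Taking $L$ large and $\eta$ small proves the lemma. ∎

We return to Proposition 4. Let $y_t$ follow a normal law drawn from this prior. Set $r_t=c_1\xi_ty_t$, where the $\xi_t$ are independent Bernoulli variables with mean $1/\kappa$ and $c_1>0$ is a constant. Then

$$E(\omega'r_t)^4\le3\kappa\,[E(\omega'r_t)^2]^2,$$

which is Assumption B. For $c_1$ small and $\chi$ large, Assumption A holds w.h.p.

A portfolio with squared Sharpe ratio $x$ for $y_t$ has squared Sharpe ratio

$$\phi(x)=\frac{x}{\kappa+(\kappa-1)x}$$

for $r_t$. The function $\phi$ is increasing, and $\phi(\vartheta_0)=\theta$ for $\vartheta_0=\kappa\theta/\tau_-$. Take $\vartheta$ slightly above $\vartheta_0$. Then the law of $r_t$ belongs to $\mathcal P_\chi$ w.h.p.

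Take $\gamma<\min\{\kappa c,1\}$ and $n=\lfloor N/\gamma\rfloor$. W.h.p., at most $n$ dates have $\xi_t=1$. A rule based on $r_1,\dots,r_T$ can therefore be simulated from $n$ normal observations, outside an event of vanishing probability. Sharpe ratios are bounded on $\mathcal P_\chi$, so averaging over the prior and applying Lemma 1 gives

$$V^2\le\phi\Big(\frac{\vartheta^2(1-\gamma)}{\vartheta+\gamma}+\epsilon\Big).$$

Let $\epsilon\downarrow0$, $\vartheta\downarrow\vartheta_0$ and $\gamma\uparrow\min\{\kappa c,1\}$. If $\kappa c\ge1$, the bound tends to zero. If $\kappa c<1$, its reciprocal tends to

$$\kappa-1+\frac\kappa{\vartheta_0}+\frac{\kappa(1+\vartheta_0)}{\vartheta_0^2}\,\frac{\kappa c}{1-\kappa c}=\frac1\theta+\frac{\tau_-(1+\theta)}{\theta^2}\,\frac c{1-\kappa c}=\frac1{S(\tau_-)^2}.$$

This proves the proposition. ∎
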